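# Restarted GMRES in the energy norm keeps the square-root rate of the block-splitting iteration for indefinite least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the parameter $\alpha$ of the parameterized block-splitting (PBS) preconditioner should be chosen when GMRES is restarted. For uniquely solvable real indefinite least squares problems, $1\le\alpha\le2$, and GMRES($m$) run from zero in the energy inner product, we determine the worst-case number of steps up to absolute constants. Per digit of accuracy it has order $\sqrt\kappa+\kappa/m$ for $\alpha=1$, where $\kappa\ge2$ measures how close the problem is to losing its unique solution. For the parameter that is optimal for the stationary iteration, it has order $\sqrt\kappa$ for every $m$. The upper bound comes from a general theorem: if a real stationary iteration is nonexpansive in the norm used by GMRES and halves every error in $\tau$ steps, then restarted GMRES halves every residual in $O(\tau)$ steps, whatever the restart lengths. In the Euclidean inner product, with the same optimal parameter, GMRES($m$) can stagnate completely when $\kappa$ is large.

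## 1. Introduction

Consider the indefinite least squares (ILS) problem

$$
\min_{x\in\mathbb R^n}(b-Ax)^TJ(b-Ax),\qquad 
A=\begin{pmatrix}A_1\\A_2\end{pmatrix},\quad b=\begin{pmatrix}b_1\\b_2\end{pmatrix},\quad J=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},
$$

with $A_1\in\mathbb R^{p\times n}$ and $A_2\in\mathbb R^{q\times n}$. It arises in total least squares and $H^\infty$ smoothing. We always suppose that $A^TJA$ is symmetric positive definite (SPD), which is the condition for a unique minimizer. Then $P=A_1^TA_1$ is SPD and the eigenvalues of $P^{-1}A_2^TA_2$ lie in $[0,1)$. We write $\mu_{\max}$ for the largest one and put $\kappa=1/(1-\mu_{\max})$.

Direct methods are given in [2, 3], preconditioned conjugate gradients in [16], and block SOR methods in [17]. Recent splittings and preconditioners appear in [12, 13, 15]. Salkuyeh [19] works with the equivalent system and the PBS preconditioner

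$$
\mathcal A\mathbf x\equiv\begin{pmatrix}P&0&I\\A_2&I&0\\0&-A_2^T&I\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}A_1^Tb_1\\b_2\\0\end{pmatrix}\equiv\mathbf b,\qquad
\mathcal M_\alpha=\begin{pmatrix}P&0&0\\\alpha A_2&I&0\\0&-A_2^T&I\end{pmatrix}.
$$

Let $\gamma=1-\rho(I-\mathcal M_\alpha^{-1}\mathcal A)$ be the spectral gap of the stationary iteration. He shows that it is largest at

$$
\alpha_{\rm opt}=\frac{2}{1+\kappa^{-1/2}},\qquad\text{where}\quad\gamma=\kappa^{-1/2}.
$$

His GMRES experiments, including those with GMRES(10), use $\alpha=1$ instead, for which $\gamma=1/\kappa$. Which parameter should be used with restarts, and can the square-root rate survive them?

The PBS preconditioner acts as a multiple of a block SOR preconditioner (Remark 2 below). For two-cyclic SOR, Eiermann and Varga [5] showed that no polynomial acceleration is asymptotically faster than optimal SOR when only an enclosing interval $[0,\mu_{\max}]$ is known. DeLong and Ortega [4] studied SOR-preconditioned GMRES experimentally.

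The standard estimates for restarted GMRES [18] bound one cycle and multiply the resulting factors. This includes the field-of-values bounds [1, 6, 20]. The closest work is that of Embree [7], who solves a Lyapunov equation to obtain a favourable inner product. His bound contains the square root of the condition number of the solution, and this factor is paid again at each restart. For normal matrices, later cycles are never faster than earlier ones [21]; see also [10].

We run left-preconditioned GMRES in the *energy inner product* $\mathbf v^T\mathcal A\mathbf w$. Although $\mathcal A$ is nonsymmetric, this form is SPD on a subspace containing all iterates started from zero. Our results are as follows.

1. For every real operator with positive definite symmetric part, we prove a Lyapunov bound whose prefactor is absolute and is paid only once, for arbitrary restart lengths (Theorem 1).
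2. For PBS with $1\le\alpha\le2$ and $\kappa\ge2$, the worst-case number of GMRES($m$) steps that reduce the energy norm of the residual by $\varepsilon\le1/2$ has order
$$
\Big(\sqrt\kappa+\min\{\kappa/m,\;1/\gamma\}\Big)\ln(1/\varepsilon)
$$
(Theorems 2 and 3). No product of worst-case one-cycle factors can give an order below $(\kappa/m)\ln(1/\varepsilon)$ (Remark 3).
3. In the Euclidean inner product, GMRES($m$) with $\alpha_{\rm opt}$ can stagnate once $\kappa$ exceeds a threshold depending on $m$ (Theorem 4).

Adding a large multiple of the energy to an auxiliary quadratic form is an idea from hypocoercivity [22]. The fact that slow progress forces small least-squares corrections is also used in [14], for windowed Anderson acceleration of strict contractions. The new ingredient here is Lemma 2, whose constant does not depend on the cycle length. We do not claim a solver faster than conjugate gradients preconditioned by $P$, which has the same order $\sqrt\kappa$ with a better constant.

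Throughout, arithmetic is exact, $\|\cdot\|_F$ is the Frobenius norm, and $T_j$ is the Chebyshev polynomial of degree $j$. The set $\Pi_m$ consists of the real polynomials $\phi$ of degree at most $m$ with $\phi(0)=1$. We write $(x;y)$ for stacked vectors and $f\lesssim g$ if $f\le Cg$ with an absolute constant $C$. The notation $f\asymp g$ means $f\lesssim g\lesssim f$.

Section 2 proves the general bound and Section 3 treats the PBS preconditioner. Section 4 evaluates the bounds on examples, and Section 5 concludes.

## 2. The restarted iteration

Let $B$ be a nonsingular operator on a finite-dimensional real inner product space. We use an orthonormal basis, so that adjoints are transposes. A GMRES *cycle of length $m$* replaces the residual $r$ by the shortest vector $r^+$ of the form $\phi(B)r$ with $\phi\in\Pi_m$. It counts as $m$ steps, and $r_k$ denotes the residual after $k$ steps in total.

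Assume that

$$
\nu:=\min_{\|v\|=1}v^TB^{-1}v>0. \tag{1}
$$

Then $v^TBv\ge\nu\|Bv\|^2$ for all $v$, so the eigenvalues of $B$ have positive real parts. Hence the equation

$$
B^TY+YB=I \tag{2}
$$

has the unique solution $Y=\int_0^\infty e^{-tB^T}e^{-tB}\,dt$, which is SPD. Put $K=\|Y\|$ and $V(r)=r^TYr$. We need two lemmas.

**Lemma 1.** *Let $Z$ be a real square matrix with $Z+Z^T$ positive semidefinite. Let $d,g$ be nonzero real vectors such that $Z-dg^T$ is nilpotent. Then $\|Z\|_F\le2\|d\|\|g\|$.*

*Proof.* By scaling, assume $\|d\|=\|g\|=1$. Nilpotency gives $c:=g^Td=\operatorname{tr}Z\in[0,1]$. Split $Z=H+S$ and $dg^T=H_0+S_0$ into symmetric and skew-symmetric parts. Then

$$
\|H\|_F\le\operatorname{tr}H=c,\qquad\|H_0\|_F^2=\frac{1+c^2}{2},\qquad\|S_0\|_F^2=\frac{1-c^2}{2},\qquad\lambda_{\min}(H_0)\ge-\frac{1-c}{2}.
$$

As $H$ is positive semidefinite, $\operatorname{tr}(HH_0)\ge-c(1-c)/2$. Therefore

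$$
\|H-H_0\|_F^2\le c^2+c(1-c)+\frac{1+c^2}{2}=\frac{(1+c)^2}{2}.
$$

Nilpotency also gives

$$
0=\operatorname{tr}\big((Z-dg^T)^2\big)=\|H-H_0\|_F^2-\|S-S_0\|_F^2 .
$$

Thus $\|S\|_F\le(1+c+\sqrt{1-c^2})/\sqrt2\le(1+\sqrt2)/\sqrt2$, and $\|Z\|_F^2\le1+(1+\sqrt2)^2/2<4$. ∎

**Lemma 2.** *Assume (1). Every cycle of length $m$ satisfies*

$$
V(r)-V(r^+)\ \ge\ m\nu\|r^+\|^2-6K\big(\|r\|^2-\|r^+\|^2\big).
$$

*Proof.* We may assume $r^+\ne0$. Then $r,Br,\dots,B^mr$ are linearly independent. Indeed, a linear relation, multiplied by a power of $B^{-1}$ and scaled, would give $\phi(B)r=0$ with $\phi\in\Pi_m$.

Let the $m$ columns of $U$ be an orthonormal basis of $\operatorname{span}\{Br,\dots,B^mr\}$. By minimality of $r^+$, there is $d\in\mathbb R^m$ with

$$
r=r^++Ud,\qquad U^Tr^+=0,\qquad\|d\|^2=\|r\|^2-\|r^+\|^2 .
$$

We can write $B^{-1}U=UZ_0+rg^T$ uniquely. The matrix $Z_0$ represents the map that sends $Br$ to $0$ and $B^jr$ to $B^{j-1}r$ for $2\le j\le m$, so it is nilpotent. With $Z=Z_0+dg^T$ we obtain

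$$
B^{-1}U=UZ+r^+g^T,\qquad Z=U^TB^{-1}U. \tag{3}
$$

(The eigenvalues of $Z$ are the reciprocals of the harmonic Ritz values [8].) By (1), $Z+Z^T-2\nu I$ is positive semidefinite. Hence

$$
g^Td=\operatorname{tr}Z\ge m\nu, \tag{4}
$$

and Lemma 1 applies to $Z$, $d$ and $g$.

Now let $F=Y-\frac12B^{-1}$. Equation (2) gives $YB^{-1}+B^{-T}Y=B^{-T}B^{-1}$, and so

$$
B^{-T}F+F^TB^{-1}=0,\qquad F^TF=Y^2-\tfrac14B^{-T}B^{-1}. \tag{5}
$$

In particular, $\|F\|\le K$. Put $F_0=U^TFU$ and $h=U^TF^Tr^+$. Multiplying the first identity in (5) by $U^T$ and $U$, and using (3), we get

$$
gh^T+hg^T=-Z^TF_0-F_0^TZ .
$$

Because $g$ and $h$ are real, the left side has squared Frobenius norm $2\|g\|^2\|h\|^2+2(g^Th)^2$. Lemma 1 therefore yields

$$
\sqrt2\,\|g\|\|h\|\le2K\|Z\|_F\le4K\|d\|\|g\|,
$$

that is, $\|h\|\le2\sqrt2K\|d\|$. Finally, by (3) and (4),

$$
V(r)-V(r^+)\ge2(r^+)^TYUd=2h^Td+(g^Td)\|r^+\|^2\ge m\nu\|r^+\|^2-4\sqrt2K\|d\|^2 .
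$$

Since $4\sqrt2<6$, the lemma follows. ∎

**Theorem 1.** *Let $B$ be real and satisfy (1). For every initial residual and every sequence of restart lengths,*

$$
\|r_k\|^2\le\frac76\exp\Big(-\frac{\nu k}{8K}\Big)\|r_0\|^2,\qquad k\ge0 .
$$

*For GMRES(1) we also have $\|r_k\|^2\le2\exp(-\nu k/(2K))\|r_0\|^2$.*

*Proof.* A cycle of length one gives $r^+=r-tBr$, where $t=r^TBr/\|Br\|^2\ge\nu$ and $t^2\|Br\|^2=\|r\|^2-\|r^+\|^2$. By (2),

$$
V(r^+)=V(r)-t\|r\|^2+t^2V(Br)\le V(r)-\nu\|r\|^2+K\big(\|r\|^2-\|r^+\|^2\big).
$$

The form $W_1(r)=V(r)+K\|r\|^2$ lies between $K\|r\|^2$ and $2K\|r\|^2$. Consequently

$$
W_1(r^+)\le e^{-\nu/(2K)}W_1(r), \tag{6}
$$

which proves the assertion on GMRES(1).

For the general case let $W(r)=V(r)+6K\|r\|^2$. It lies between $6K\|r\|^2$ and $7K\|r\|^2$, and $7W_1\le2W$. Consider a cycle of length $m$ and put $s=m\nu/(7K)$. We claim that

$$
W(r^+)\le e^{-7s/8}\,W(r). \tag{7}
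$$

Suppose that $s\le2/7$. Lemma 2 gives $(1+s)W(r^+)\le W(r)$, and $\ln(1+s)\ge2s/(2+s)\ge7s/8$.

Suppose that $s>2/7$. Let $\tilde r$ be obtained from $r$ by $m$ cycles of length one. Then $\|r^+\|\le\|\tilde r\|$, so by (6),

$$
W(r^+)\le7K\|\tilde r\|^2\le7e^{-7s/2}W_1(r)\le2e^{-7s/2}W(r).
$$

This implies (7), because $21s/8>3/4>\ln2$.

An unfinished cycle is a cycle of smaller length. Multiplying (7) over the cycles completes the proof. ∎

**Remark 1.** Starke's bound [20] is $\|r_k\|^2\le(1-\nu\nu')^k\|r_0\|^2$, where $\nu'=\min_{\|v\|=1}v^TBv$. Since $\|e^{-tB}\|\le e^{-\nu't}$, we always have $1/(2K)\ge\nu'$. Thus Theorem 1 recovers that exponent up to an absolute factor. Example 2 shows that it can improve the exponent by an unbounded factor.

**Corollary 1.** *Let $G$ be real, with $\|G\|\le1$ and $\|G^\tau\|\le1/2$ for an integer $\tau\ge1$. Then GMRES applied to $B=I-G$ in the same norm, with arbitrary restart lengths, satisfies*

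$$
\|r_k\|\le1.09\,e^{-k/(43\tau)}\|r_0\| .
$$

*Proof.* The matrix $B$ is nonsingular. The inequality $\|Gv\|\le\|v\|$ is equivalent to $2v^TBv\ge\|Bv\|^2$, so $\nu\ge1/2$. By convexity,

$$
\|e^{-tB}v\|^2\le\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\|G^jv\|^2 .
$$

Integration over $t$ gives $K\le\sum_{j\ge0}\|G^j\|^2\le4\tau/3$. Now apply Theorem 1. ∎

## 3. The PBS preconditioner

Let $\mathcal S=\{(x;y;A_2^Ty):x\in\mathbb R^n,\ y\in\mathbb R^q\}$. For $\mathbf v=(x;y;A_2^Ty)$ we have

$$
\mathcal A\mathbf v=(Px+A_2^Ty;\ A_2x+y;\ 0),\qquad\mathcal M_\alpha\mathbf v=(Px;\ \alpha A_2x+y;\ 0). \tag{8}
$$

Hence $\langle\mathbf v,\mathbf w\rangle=\mathbf v^T\mathcal A\mathbf w$ is symmetric on $\mathcal S$. It is positive definite there, because

$$
\|\mathbf v\|^2:=\mathbf v^T\mathcal A\mathbf v=x^TA^TJAx+\|y+A_2x\|_2^2 .
$$

Both matrices in (8) map $\mathcal S$ bijectively onto the vectors with zero third block. So $\mathcal M_\alpha^{-1}\mathcal A$ restricts to a nonsingular operator $\mathcal B_\alpha$ on $\mathcal S$. If $\mathbf x_0\in\mathcal S$, for example $\mathbf x_0=0$, then all GMRES iterates and all preconditioned residuals $\mathbf r_k=\mathcal M_\alpha^{-1}(\mathbf b-\mathcal A\mathbf x_k)$ lie in $\mathcal S$.

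Unless stated otherwise, GMRES now uses this inner product. Its Arnoldi steps need no additional products or solves if the vectors $\mathbf u_i=\mathcal A\mathbf v_i$ are stored with the basis $\mathbf v_i$.

**Algorithm 1.** Arnoldi step $j$ in the energy inner product.

1. Solve $\mathcal M_\alpha\mathbf w=\mathbf u_j$, which requires one solve with $P$.
2. For $i=1,\dots,j$, set $h_{ij}=\mathbf u_i^T\mathbf w$ and $\mathbf w\leftarrow\mathbf w-h_{ij}\mathbf v_i$.
3. Set $\mathbf u=\mathcal A\mathbf w$ and $h_{j+1,j}=(\mathbf w^T\mathbf u)^{1/2}$. If this is nonzero, set $\mathbf v_{j+1}=\mathbf w/h_{j+1,j}$ and $\mathbf u_{j+1}=\mathbf u/h_{j+1,j}$.

Let $\sigma>0$ be a singular value of $A_2P^{-1/2}$, with left and right singular vectors $u$ and $v$. The elements of $\mathcal S$ with $x=\xi P^{-1/2}v$ and $y=\zeta u$ form an invariant plane. In the coordinates $(\xi;\zeta)$, the Gram matrix, the preconditioner and $\mathcal B_\alpha$ become

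$$
\Gamma_\sigma=\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix},\qquad
M_\sigma=\begin{pmatrix}1&0\\\alpha\sigma&1\end{pmatrix},\qquad
B_\sigma=M_\sigma^{-1}\Gamma_\sigma=\begin{pmatrix}1&\sigma\\(1-\alpha)\sigma&1-\alpha\mu\end{pmatrix},
$$

where $\mu=\sigma^2\le\mu_{\max}$. These planes are mutually orthogonal. On their orthogonal complement $\mathcal B_\alpha=I$, which the estimates below cover as the case $\sigma=0$.

Conversely, every finite list of blocks with $0\le\sigma_i<1$ occurs for $A_1=I$ and $A_2=\operatorname{diag}(\sigma_i)$. In that case every $\mathbf r_0\in\mathcal S$ occurs for $\mathbf x_0=0$ and a suitable $b$.

The eigenvalues $\eta$ of $B_\sigma$ satisfy the quadratic found in [19], which we write as

$$
(1-\eta)^2=\mu(1-\alpha\eta). \tag{9}
$$

Let $1\le\alpha\le2$ and put

$$
t=\operatorname{tr}B_\sigma=2-\alpha\mu,\qquad\beta=\det B_\sigma=1-\mu,\qquad D=\alpha^2\mu-4(\alpha-1),
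$$

so that $t^2-4\beta=\mu D$. The larger of the two values $|1-\eta|$ is $\sqrt{(\alpha-1)\mu}$ if $D\le0$, and $(\alpha\mu+\sqrt{\mu D})/2$ if $D>0$. It is nondecreasing in $\mu$. With all quantities evaluated at $\mu=\mu_{\max}$, it follows that

$$
\gamma=\begin{cases}1-\sqrt{(\alpha-1)\mu}\ \le\ t/2,&D\le0,\\[2pt]2\beta/(t+\sqrt{\mu D}),&D>0.\end{cases} \tag{10}
$$

In both cases $\gamma$ depends only on $\alpha$ and $\kappa$, and $1/(2\kappa)\le\gamma\le1$.

**Lemma 3.** *Let $1\le\alpha\le2$. In the energy inner product, $\|I-\alpha\mathcal B_\alpha\|\le1$, and the constants of Section 2 for $\mathcal B_\alpha$ satisfy $\nu\ge\alpha/2$ and $K\le\alpha/\gamma$.*

*Proof.* By (8),

$$
2\langle\mathbf v,\mathcal B_\alpha^{-1}\mathbf v\rangle=2\mathbf v^T\mathcal M_\alpha\mathbf v=\alpha\|\mathbf v\|^2+(2-\alpha)(x^TPx+y^Ty).
$$

So $\nu\ge\alpha/2$. Equivalently, $2\langle\mathcal B_\alpha\mathbf v,\mathbf v\rangle\ge\alpha\|\mathcal B_\alpha\mathbf v\|^2$ for all $\mathbf v$, which says that $\|I-\alpha\mathcal B_\alpha\|\le1$.

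Equation (2) decouples into blocks. On one block let $X=B_\sigma^{-1}=\Gamma_\sigma^{-1}M_\sigma$, whose adjoint is $X^*=\Gamma_\sigma^{-1}M_\sigma^T$. Since $B_\sigma+\beta X=tI$, the solution is

$$
Y_\sigma=\frac{I+\beta X^*X}{2t}.
$$

The matrix $X-X^*$ has trace zero and determinant $\alpha^2\mu/\beta$. Therefore

$$
\operatorname{tr}(X^*X)=\operatorname{tr}(X^2)-\tfrac12\operatorname{tr}\big((X-X^*)^2\big)=\frac{t^2}{\beta^2}-\frac2\beta+\frac{\alpha^2\mu}{\beta},
$$

and

$$
\|Y_\sigma\|\le\operatorname{tr}Y_\sigma=\frac{t}{2\beta}+\frac{\alpha^2\mu}{2t}=\frac{4\alpha\beta+D}{2t\beta}.
$$

Both $t/\beta=\alpha+(2-\alpha)/\beta$ and $\mu/t$ are nondecreasing in $\mu$. So $K$ is at most the last expression evaluated at $\mu_{\max}$.

If $D\le0$, then $K\le2\alpha/t\le\alpha/\gamma$ by (10). If $D>0$, it suffices by (10) to show that $4\beta+D/\alpha\le t^2+t\sqrt{\mu D}$, that is,

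$$
(1-\alpha\mu)\,D/\alpha\le t\sqrt{\mu D}.
$$

This holds because $1-\alpha\mu<t$, and because $D\le\alpha^2\mu$ gives $D/\alpha\le\sqrt{\mu D}$. ∎

**Theorem 2.** *Let $1\le\alpha\le2$ and $\mathbf x_0\in\mathcal S$. For arbitrary restart lengths, PBS-preconditioned GMRES in the energy inner product satisfies*

$$
\|\mathbf r_k\|\le1.09\,e^{-\gamma k/32}\|\mathbf r_0\| .
$$

*For GMRES(1), $\|\mathbf r_k\|\le\sqrt2\,e^{-\gamma k/8}\|\mathbf r_0\|$. In particular, for $\alpha=\alpha_{\rm opt}$ these bounds hold with $\gamma=\kappa^{-1/2}$.*

*Proof.* Lemma 3 gives $\nu/K\ge\gamma/2$. Apply Theorem 1. ∎

The exact value of $\kappa$ is not needed. If $\bar\kappa\ge\kappa$ and $\alpha=2/(1+\bar\kappa^{-1/2})$, monotonicity in $\mu$ gives $\gamma\ge\bar\kappa^{-1/2}$. Moreover, $\|\mathcal B_\alpha\|\le1/\nu$ by (1) and $\|\mathcal B_\alpha^{-1}\|\le2K$ by (5). So the reduction factor of the energy norm of the error is at most $4/\gamma$ times that of the residual.

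**Remark 2.** In the coordinates $(x;y)$, the operator $I-\alpha\mathcal B_\alpha$ is the block SOR matrix, with relaxation parameter $\alpha$, of $\left(\begin{smallmatrix}P&A_2^T\\A_2&I\end{smallmatrix}\right)$. Its nonexpansiveness in the energy norm is classical. Every real SPD two-by-two block matrix takes this form after its second block is scaled. Hence Theorem 2 and Theorem 3 below also hold for SOR preconditioning of such matrices, including red–black SOR.

We turn to lower bounds. For $\kappa\ge2$ define $\theta>0$ by

$$
\cosh\theta=\frac{2}{\mu_{\max}}-1=\frac{\kappa+1}{\kappa-1},\qquad\text{so that}\qquad\frac{2}{\sqrt\kappa}\le\theta\le\frac{3}{\sqrt\kappa}.
$$

**Lemma 4.** *For every $\alpha$, every $\kappa\ge2$ and every $k\ge1$, there are an ILS problem with this $\kappa$ and an initial residual $\mathbf r_0\neq0$ such that*

$$
\|\phi(\mathcal B_\alpha)\mathbf r_0\|\ge\frac{\|\mathbf r_0\|}{\cosh k\theta}\qquad\text{for all }\phi\in\Pi_k .
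$$

*Proof.* Let $\mu_0,\dots,\mu_k$ be the extremal points of $T_k(2\mu/\mu_{\max}-1)$ in $[0,\mu_{\max}]$. Let $l_i$ be the values at $\mu=1$ of their Lagrange basis polynomials. The signs of the $l_i$ alternate, so $\sum|l_i|=\cosh k\theta$. Put $w_i=|l_i|/\cosh k\theta$. If $\chi$ is a real polynomial with $\deg\chi\le k$ and $\chi(1)=1$, then $\sum l_i\chi(\mu_i)=1$, and the Cauchy–Schwarz inequality gives

$$
\sum_iw_i\chi(\mu_i)^2\ge(\cosh k\theta)^{-2}. \tag{11}
$$

Take the blocks $\sigma_i=\sqrt{\mu_i}$, and let $\mathbf r_0$ have components $\sqrt{w_i/(1-\mu_i)}\,(1;-\sigma_i)$. Then $\|\mathbf r_0\|=1$. For scalars $a$ and $c$,

$$
B_\sigma(a;\sigma c)=\big(a+\mu c;\ \sigma[(1-\alpha)a+(1-\alpha\mu)c]\big).
$$

So the first coordinate of $\phi(B_\sigma)(1;-\sigma)$ is a polynomial $\chi(\mu)$ of degree at most $k$. At $\sigma=1$ the matrix $B_\sigma$ annihilates $(1;-1)$, so $\chi(1)=1$. Since $\|(\xi;\zeta)\|^2\ge(1-\mu)\xi^2$, the assertion follows from (11). ∎

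**Remark 3.** Suppose that $\|\mathbf r^+\|\le\varrho\|\mathbf r\|$ for every cycle of length $m$ on every problem with a given $\kappa\ge2$. Lemma 4 forces $\varrho\ge1/\cosh m\theta\ge\exp(-9m^2/(2\kappa))$. Powers of $\varrho$ therefore cannot certify a reduction by $\varepsilon$ in fewer than $\frac{2\kappa}{9m}\ln(1/\varepsilon)$ steps, whatever $\alpha$ is. Theorem 2 shows that, at $\alpha_{\rm opt}$ and for $m\ll\sqrt\kappa$, such slow cycles cannot keep recurring.

Let $N(\alpha,m,\kappa,\varepsilon)$ be the least $k$ such that GMRES($m$) in the energy inner product, started from zero, achieves $\|\mathbf r_k\|\le\varepsilon\|\mathbf r_0\|$ on all ILS problems of all sizes with the given $\kappa$.

**Theorem 3.** *For $1\le\alpha\le2$, $m\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$,*

$$
N(\alpha,m,\kappa,\varepsilon)\asymp\Big(\sqrt\kappa+\min\Big\{\frac\kappa m,\frac1\gamma\Big\}\Big)\ln\frac1\varepsilon .
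$$

*In particular,*

$$
N(1,m,\kappa,\varepsilon)\asymp\Big(\sqrt\kappa+\frac\kappa m\Big)\ln\frac1\varepsilon,\qquad N(\alpha_{\rm opt},m,\kappa,\varepsilon)\asymp\sqrt\kappa\,\ln\frac1\varepsilon .
$$

*Proof.* Write $L=\ln(1/\varepsilon)$.

*Step 1: the upper bound.* Theorem 2 gives $N\lesssim L/\gamma$. It remains to show that $N\lesssim(\sqrt\kappa+\kappa/m)L$. For $m=1$ this follows from $\gamma\ge1/(2\kappa)$, so let $m\ge2$. For $j\ge1$ write

$$
\chi(\mu)=\frac{T_j(2\mu/\mu_{\max}-1)}{\cosh j\theta}=\sum_{i=0}^jc_i\mu^i,\qquad
\phi(\eta)=\sum_{i=0}^jc_i(1-\eta)^{2i}(1-\alpha\eta)^{j-i}.
$$

Then $\phi\in\Pi_{2j}$. By (9) and the Cayley–Hamilton theorem, $\phi(B_\sigma)=\chi(\mu)(I-\alpha B_\sigma)^j$. Lemma 3 gives $\|\phi(\mathcal B_\alpha)\|\le1/\cosh j\theta$.

Now use $\ln\cosh u\ge\frac13\min\{u,u^2\}$ and $j=\lfloor l/2\rfloor\ge l/3$. For $2\le l\le m$, the first $l$ steps of a cycle multiply the residual norm by at most

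$$
\exp\Big(-\frac4{27}\min\Big\{\frac l{\sqrt\kappa},\frac{l^2}\kappa\Big\}\Big).
$$

If $k\ge m$, at least $k/(2m)$ cycles are complete after $k$ steps. If $\sqrt\kappa\le k<m$, we take $l=k$. In both cases

$$
\|\mathbf r_k\|\le\exp\Big(-\frac{2k}{27}\min\Big\{\frac1{\sqrt\kappa},\frac m\kappa\Big\}\Big)\|\mathbf r_0\| ,
$$

and the upper bound follows.

*Step 2: the term $\sqrt\kappa$.* Every $\mathbf r_k$ has the form $\phi(\mathcal B_\alpha)\mathbf r_0$ with $\phi\in\Pi_k$. Lemma 4 with $k=N$ gives

$$
N\ge L/\theta\ge\sqrt\kappa\,L/3. \tag{12}
$$

This proves the lower bound when $m>\sqrt\kappa/10$.

*Step 3: a slow cycle that repeats.* Let $E$ be the set of roots of (9) for $0\le\mu\le\mu_{\max}$. It is compact and infinite. Let $\phi$ attain

$$
\Lambda=\min_{\phi\in\Pi_m}\max_{\eta\in E}|\phi(\eta)|>0 .
$$

We adapt the usual construction for normal matrices [9, 11]. There are finitely many points $\eta_i\in E$ with $|\phi(\eta_i)|=\Lambda$, and weights $w_i>0$, such that

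$$
\sum_iw_i\operatorname{Re}\big(\overline{\phi(\eta_i)}\,\eta_i^j\big)=0,\qquad j=1,\dots,m. \tag{13}
$$

Otherwise a separating hyperplane would give a real perturbation of $\phi$ within $\Pi_m$ that decreases $|\phi|$ to first order at all its extremal points, contradicting optimality.

For each $i$ choose a block with eigenvalue $\eta_i$ and a complex eigenvector of energy norm $\sqrt{w_i}$. Take two copies of this block. Let the component of $\mathbf r_0$ be the real part of the eigenvector in one copy and its imaginary part in the other. Add a block with $\sigma^2=\mu_{\max}$ in which $\mathbf r_0$ vanishes. For all real polynomials $\psi_1,\psi_2$,

$$
\langle\psi_1(\mathcal B_\alpha)\mathbf r_0,\psi_2(\mathcal B_\alpha)\mathbf r_0\rangle=\sum_iw_i\operatorname{Re}\big(\overline{\psi_1(\eta_i)}\,\psi_2(\eta_i)\big). \tag{14}
$$

By (13), the first cycle produces $\phi(\mathcal B_\alpha)\mathbf r_0$. This vector again satisfies (14), with weights $\Lambda^2w_i$. Hence every cycle multiplies the residual norm by exactly $\Lambda$. It follows that $\Lambda^{\lceil N/m\rceil}\le\varepsilon$, so

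$$
N+m\ge\frac{mL}{\ln(1/\Lambda)}. \tag{15}
$$

*Step 4: an estimate of $\Lambda$.* Assume $m\le\sqrt\kappa/10$. Let $\psi=\phi/\Lambda$, and let $\eta_\pm$ be the roots of (9) for complex $\mu$. Their sum and product are affine in $\mu$. Hence $\psi(\eta_+)+\psi(\eta_-)$ and $\psi(\eta_+)\psi(\eta_-)$ are polynomials in $\mu$ of degree at most $m$. On $[0,\mu_{\max}]$ their moduli are at most $2$ and $1$.

Bernstein's inequality states that a polynomial of degree at most $m$, bounded by $1$ on $[-1,1]$, is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^m$. If $|1-\mu|\le m^{-2}$, then $z=2\mu/\mu_{\max}-1$ satisfies $|z-1|\le8m^{-2}$, and this bound is at most $e^{17}$. So the sum and product of $\psi(\eta_\pm)$ are bounded for such $\mu$. Thus $|\psi(\eta_\pm)|\le C$ with an absolute constant $C$.

Put $\delta=2-\alpha$ and $R=1/(4m+4\delta m^2)$. Every $\eta$ with $|\eta|\le R$ solves (9) for a value $\mu$ with

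$$
|1-\mu|=\Big|\frac{\eta(\delta-\eta)}{1-\alpha\eta}\Big|\le2R(\delta+R)\le m^{-2}.
$$

Therefore $|\psi|\le C$ on the disc $|\eta|\le R$.

Let $\eta_*\in E$ be a root of smallest modulus for $\mu=\mu_{\max}$. The two roots have product $1/\kappa$ and sum at least $\delta$, and $|1-\eta_*|=1-\gamma$. These facts give

$$
|\eta_*|\le\frac1{\sqrt\kappa},\qquad\delta|\eta_*|\le\frac2\kappa,\qquad0<\operatorname{Re}\eta_*\le\gamma+\frac1{2\kappa}.
$$

Consequently

$$
\frac{|\eta_*|}R\le\frac{4m}{\sqrt\kappa}+\frac{8m^2}\kappa\le\frac{5m}{\sqrt\kappa}\le\frac12,\qquad
\frac{\operatorname{Re}\eta_*}R\le4m\gamma+\frac{10m^2}\kappa .
$$

The Taylor coefficients of $\psi$ are real, so Cauchy's estimates yield

$$
\frac1\Lambda=\psi(0)\le\operatorname{Re}\psi(\eta_*)+C\Big(\frac{\operatorname{Re}\eta_*}R+\frac{2|\eta_*|^2}{R^2}\Big)\le1+60C\Big(m\gamma+\frac{m^2}\kappa\Big).
$$

By (12), $m\le N$. Hence (15) gives $\min\{\kappa/m,1/\gamma\}\,L\lesssim N$. Together with (12), this proves the lower bound. The two special cases have $\gamma=1/\kappa$ and $\gamma=\kappa^{-1/2}$. ∎

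The next theorem shows that the Euclidean inner product cannot be substituted in Theorem 2.

**Theorem 4.** *For every $m\ge1$ there is $\kappa_0(m)$ with the following property. For every $\kappa\ge\kappa_0(m)$ there is an ILS problem with this $\kappa$ and $A_1=I$ on which Euclidean GMRES($m$), left-preconditioned by $\mathcal M_{\alpha_{\rm opt}}$ and started from zero, has $\mathbf r_k=\mathbf r_0\ne0$ for all $k$.*

*Proof.* For $A_1=I$ and diagonal $A_2$, the blocks are also orthogonal in the Euclidean inner product, with Gram matrices $\Delta_\sigma=\operatorname{diag}(1,1+\sigma^2)$. Consider the compact set

$$
\big\{(w^T\Delta_\sigma B_\sigma^jw)_{j=1}^m:\ 0\le\sigma\le\sqrt{\mu_{\max}},\ w\in\mathbb R^2,\ w^Tw=1\big\}\subset\mathbb R^m .
$$

Suppose that its convex hull contains $0$. A weighted direct sum, padded with a block $\sigma^2=\mu_{\max}$, then gives $\mathbf r_0\ne0$ with $\mathbf r_0^T\mathcal B_\alpha^j\mathbf r_0=0$ for $1\le j\le m$. No cycle changes this residual.

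Otherwise there is a real polynomial $\psi$ of degree at most $m$, with $\psi(0)=0$ and coefficient vector of norm one, such that

$$
w^T\Delta_\sigma\psi(B_\sigma)w\ge0\qquad\text{for all }w\text{ and all }0\le\sigma\le\sqrt{\mu_{\max}}. \tag{16}
$$

Suppose that this happens along a sequence $\kappa\to\infty$. Passing to a convergent subsequence of polynomials, we obtain $\psi\ne0$ satisfying (16) with $\alpha=2$ for all $\sigma\in[0,1]$.

For $\alpha=2$, the eigenvalues $1-\mu\pm i\sqrt{\mu(1-\mu)}$ fill the circle $|\eta-\frac12|=\frac12$. By (16), $\operatorname{Re}\psi\ge0$ on this circle, and hence in the disc it bounds.

At $\sigma=1$ we have $B_\sigma^2=0$, so $\psi(B_\sigma)=\psi'(0)B_\sigma$. The form $w^T\Delta_\sigma B_\sigma w$ then takes the values $1$ and $-2$ at the two coordinate vectors, and (16) forces $\psi'(0)=0$. Thus $\psi(\eta)=c\eta^j+O(\eta^{j+1})$ with $c\ne0$ and $j\ge2$. Such a polynomial has negative real part near $0$ on some ray with $|\arg\eta|<\pi/2$. This ray enters the disc, which is a contradiction. ∎

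**Remark 4.** When $\alpha_{\rm opt}<\alpha<2$, there is also an inner product tailored to the parameter. A calculation on the blocks shows that $I-\alpha\mathcal B_\alpha$ multiplies the positive definite form $(\alpha-1)x^TPx+\alpha y^TA_2x+y^Ty$ by $(\alpha-1)^2$. In the corresponding norm, $k$ steps of restarted GMRES reduce the residual at least by the factor $(\alpha-1)^k$. However, this form is singular at $\alpha_{\rm opt}$ and indefinite for $1\le\alpha<\alpha_{\rm opt}$. The energy inner product requires no information about $\mu_{\max}$.

## 4. Numerical examples

The numbers in this section are evaluations of the proved bounds. They are not results of computer runs.

**Example 1.** Take $\varepsilon=10^{-11}$. For $\alpha=1$, Step 3 in the proof of Theorem 3 has $E=[1/\kappa,1]$ and $\Lambda=1/\cosh m\theta$, so (15) is explicit. Table 1 compares this lower bound with the upper bound of Theorem 2 for $\alpha_{\rm opt}$.

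*Table 1. Bounds on the worst-case number of steps in the energy norm.*

| $\kappa$ | $m$ | $\alpha=1$: at least | $\alpha=\alpha_{\rm opt}$: at most |
|---|---|---|---|
| $10^4$ | 1 | $1.2\times10^5$ | $2.1\times10^4$ |
| $10^4$ | 10 | $1.2\times10^4$ | $8.2\times10^4$ |
| $10^8$ | 1 | $1.2\times10^9$ | $2.1\times10^6$ |
| $10^8$ | 10 | $1.2\times10^8$ | $8.2\times10^6$ |
| $10^8$ | 100 | $1.2\times10^7$ | $8.2\times10^6$ |

The constants in Theorem 2 have not been optimized. As the second row shows, the bounds separate the two parameters only when $\sqrt\kappa/m$ is large.

**Example 2.** Let $G$ be the $n\times n$ nilpotent shift, $n\ge2$, and let $B=I-G$, with the Euclidean inner product. Here $\nu=1/2$ and $\nu'=1-\cos(\pi/(n+1))$, so Starke's bound guarantees a fixed reduction only after order $n^2$ steps. The proof of Corollary 1 gives $K\le n$. Hence Theorem 1 yields $\|r_k\|\le1.09\,e^{-k/(32n)}\|r_0\|$, and order $n$ steps suffice for every choice of restart lengths.

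## 5. Conclusions

For $1\le\alpha\le2$ and $\kappa\ge2$, we have determined the worst-case order of PBS-preconditioned GMRES($m$) in the energy norm. The parameter that is optimal for the stationary iteration is optimal up to an absolute factor for every restart length, whereas $\alpha=1$ loses a factor of order $1+\sqrt\kappa/m$. In the Euclidean norm, the same optimal parameter can lead to complete stagnation. The underlying estimate applies to every real operator with positive definite symmetric part. Its best constant, and its validity in complex arithmetic, remain open.
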